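# Meta-learning Arbitrary Priors from One or Two Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning aims to replace tasks that have much data with many tasks that have little. For linear models, efficient algorithms have done this by assuming that the tasks take $k$ distinct values or share a low-dimensional subspace. We show that under Gaussian inputs no such structure is needed. Let linear classifiers in $\mathbb R^d$ be drawn from an arbitrary prior. From $\mathrm{poly}(d,\tau,n)$ tasks with two labels each, we learn in polynomial time the joint law of the labels of $\tau$ new inputs. The accuracy is that guaranteed by labeling those inputs with $n$ exactly known noiseless classifiers. One label per task is not enough for classification, but it suffices for an analogous result in regression. As consequences, we obtain Bayes-optimal few-shot prediction for every prior, and a fully polynomial algorithm for mixtures of $k$ noiseless linear classifiers with no separation assumption. The main tool estimates the moment tensors of an arbitrary distribution on the unit ball in time polynomial in their order.

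## 1 Introduction

Many data sets consist of a large number of related tasks with very few labels each. A preference survey may reach a million people and ask each of them two questions. No respondent can be modeled from two answers. The hope of meta-learning is that the population can be, and that a model of the population makes the next respondent cheap to learn.

Kong, Somani, Kakade and Oh [1], following [2], asked when many *light* tasks, with few examples each, can take the place of *heavy* tasks with many. For a mixture of $k$ separated linear regressions, they lowered the required batch size to $O(\log k)$, at quasi-polynomial cost. Algorithms for batch size one have since improved from quasi-polynomial time [3] to polynomial time [4, 5]. The latest learns the law of a single example and, in the noiseless case, the $k$ regression vectors.

These results rely on a prior with $k$ atoms, whose moment matrices have rank at most $k$. In a real population no two tasks coincide. For binary labels even the finite case is less understood: the algorithms of [6] need separated components and take super-polynomial time.

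We remove the assumption on the prior. The object we learn is the *marginal likelihood*: the probability that a random task gives specified labels to $\tau$ given inputs. It determines both the Bayes-optimal predictor and the law of a heavy task. As a benchmark, suppose that $n$ noiseless classifiers drawn from the prior are known exactly. Labeling the inputs with each of them gives a histogram with expected squared $\ell_2$ error at most $1/n$. Two labels per task achieve the same.

**Corollary 1.1** (of Theorem 1, informal). *For every prior over linear classifiers and all $\tau$ and $n$, the marginal likelihood of $\tau$ labels can be learned to squared $\ell_2$ error $1/n$, from tasks with two examples each, in time $\mathrm{poly}(d,\tau,n)$.*

The cost is polynomial in $\tau$, although there are $2^\tau$ labelings and no training task shows more than two labels. We may therefore take $\tau\gg d$. When the labels concentrate on polynomially many patterns, we can generate synthetic heavy tasks and fit each of them in isolation.

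**Corollary 1.2** (of Theorem 1, informal). *A mixture of $k$ noiseless linear classifiers can be learned to Wasserstein distance $\epsilon$, from two examples per task, in time $\mathrm{poly}(d,k,1/\epsilon)$. No condition on the separation or the weights is needed.*

The same method applies to regression, where it needs a single example per task.

**Corollary 1.3** (of Theorems 1 and 2, informal). *For every prior, prediction from $\tau$ examples of a new task can be learned to within $\epsilon$ of the Bayes risk in time $\mathrm{poly}(d,2^\tau,1/\epsilon)$. This takes two examples per task in classification, and one in regression with a bounded signal-to-noise ratio.*

For a worst-case prior, exponentially many tasks in $\tau$ are necessary even if every training task is known exactly (Proposition 2.8). All of our algorithms tolerate a small fraction of corrupted tasks, and that fraction does not depend on $d$.

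### 1.1 Problem formulation and notations

A task is a pair $\phi=(\beta,\sigma)\in\mathbb R^d\times[0,\infty)$ with $\rho_\phi^2:=\|\beta\|^2+\sigma^2>0$. Tasks are drawn independently from an unknown prior $\mu$. Each example from a task has an input $x\sim\mathcal N(0,I_d)$, independent noise $g\sim\mathcal N(0,1)$, and the label

$$
y=\beta^\top x+\sigma g\quad\text{(regression)},\qquad y=\operatorname{sign}(\beta^\top x+\sigma g)\quad\text{(classification)}.
$$

A training task supplies a batch of $t$ independent examples. At test time, a new task supplies $\tau$ examples, with inputs $X\in\mathbb R^{\tau\times d}$ and labels $\mathbf y$. We must predict its label $y_0$ at a fresh input $x_0$. The *Bayes risk* is the smallest expected loss of a predictor that knows $\mu$, under the zero-one loss in classification and the squared loss in regression. In classification the marginal likelihood is

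$$
P_\tau(\mathbf y\mid X):=\mathbb E_{\phi\sim\mu}\prod_{l=1}^\tau \mathbb P(y_l\mid x_l,\phi).
$$

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. A *tensor train* of width $w$ is a tensor whose entries are matrix products $G_1[a_1]\cdots G_j[a_j]$, with $a_1,\dots,a_j\in[d]$ and all factors of size at most $w\times w$. The parameters $\epsilon,\eta,\xi,\delta$ lie in $(0,1/2]$, and $C,c$ denote positive absolute constants. Running times count real-arithmetic operations, with Gaussian sampling and eigendecomposition available.

### 1.2 Algorithm and intuitions

The algorithm never clusters the tasks. It estimates the moments $T_j:=\mathbb E[u^{\otimes j}]$, where $u$ is a rescaling of $\beta$ into the unit ball, up to an order $J$ that is polynomial in $\tau$ and the inverse accuracy.

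> **Algorithm 1**
>
> **Meta-learning**
> 1. *Splitting:* turn each light task into an unbiased estimate of a moment $T_j$.
> 2. *Compression:* estimate $T_1,\dots,T_J$, in this order, as tensor trains.
>
> **Prediction**
>
> 3. *Extrapolation:* expand the likelihood of $\tau$ new examples in the moments, and substitute the estimates.
> 4. Predict or sample labels from ratios of the estimated likelihoods.

**Splitting.** A Gaussian input is a normalized sum of many independent Gaussian pieces. Correlating the label with products of $j$ distinct pieces reveals $u^{\otimes j}$. The signal decays only polynomially in $j$, because the sign function has a jump. Since that function is odd, one label gives only odd orders, and the second label supplies the even ones. In regression we correlate with $e^{\mathrm i sy}$ at a frequency $s$ proportional to $\sqrt j$, which gives every order from one label.

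**Compression.** The matrix $M_j:=\mathbb E[u^{\otimes j}(u^{\otimes j})^\top]$ can have very large rank. However, its trace is at most one, so it has few large eigenvalues. Moreover $M_j\preceq M_{j-1}\otimes I_d$, so a direction that is negligible at one order stays negligible at all later orders. We can follow the large eigenspaces one order at a time, and the errors only add.

**Extrapolation.** For a fixed task, the likelihoods of all $2^\tau$ labelings form a vector of $\ell_2$ norm at most one. For this reason the linear map from moments to marginal likelihoods does not amplify errors, however large $\tau$ is.

## 2 Main results

**Assumption 1.** Each training task has $t=2$ examples in classification and $t=1$ in regression. In regression, the algorithm is given $\rho$ and $\sigma_0\ge0$ such that $\rho_\phi\le\rho$ and $\sigma\ge\sigma_0$ almost surely.

**Assumption 2.** The training batches are independent draws from a distribution within total variation distance $\alpha$ of the law of a clean batch.

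Both assumptions are in force throughout, and the prior is otherwise arbitrary. Each corollary below holds with probability $1-\delta$ over training, at an additional cost polynomial in $\log(1/\delta)$. Each tolerates a corruption level $\alpha$ that is inverse polynomial in its listed parameters other than $d$.

### 2.1 Meta-learning and prediction

**Theorem 1** (Classification). *Let $\alpha\le(\eta/\tau)^C$. From $d^2\log(2d/\delta)(\tau/\eta)^C$ tasks, Algorithm 1 constructs estimates $\widehat P_1,\dots,\widehat P_\tau$ such that, with probability $1-\delta$,*

$$
\mathbb E\sum_{\mathbf y\in\{\pm1\}^l}\Big(\widehat P_l(\mathbf y\mid X)-P_l(\mathbf y\mid X)\Big)^2\;\le\;\eta^2\qquad\text{for all } l\le\tau .
$$

*The expectation is over $l$ Gaussian inputs and auxiliary randomness drawn once for each input. Training and each evaluation take time $\mathrm{poly}(d,\tau,1/\eta,\log(1/\delta))$.*

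We state the key lemmas in §3 and give the proof in §C. The accuracy required in applications depends on how many labelings carry most of the probability. We measure this by a number $N\ge1$ such that the examples of a new task satisfy

$$
\mathbb P\big[P_\tau(\mathbf y\mid X)<1/N\big]\le\epsilon. \tag{1}
$$

**Corollary 2.1** (Heavy tasks and prediction). *Given $N$ satisfying (1), one can construct the following with $\mathrm{poly}(d,\tau,N,1/\epsilon)$ tasks and time:*

*(a) a sampler that labels $\tau$ given Gaussian inputs, so that the result is within total variation distance $2\epsilon$ of a clean batch of size $\tau$;*

*(b) a predictor from $\tau$ examples whose error exceeds the Bayes risk by at most $2\epsilon$.*

**Remark 2.2** (Dependency on the prior). If at most $K$ labelings of $X$ are possible, then (1) holds with $N=K/\epsilon$. One can always take $K=2^\tau$. For noiseless tasks, $K=k$ for a mixture of $k$ classifiers. By Sauer's lemma, $K=k(\tau+1)^r$ suffices for any noiseless prior on a union of $k$ unknown subspaces of dimension $r$. The algorithm needs only the number $N$, and no description of this structure.

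**Corollary 2.3** (Mixtures of classifiers). *Suppose that $\sigma=0$ and $\beta$ takes at most $k$ values on the unit sphere. With $\mathrm{poly}(d,k,1/\epsilon)$ tasks and time, one can construct a sampler of unit vectors whose law is within $1$-Wasserstein distance $10\epsilon$ of the law of $\beta$.*

**Remark 2.4** (Unknown links). Suppose that $y=\ell(\beta^\top x+\sigma g)$, where each task has its own unknown, strictly increasing $\ell$. Then $\big((x_1-x_2)/\sqrt2,\ \operatorname{sign}(y_1-y_2)\big)$ is a classification example from $(\beta,\sigma)$. The results above therefore apply to these comparisons, with four examples per task.

In regression we learn a kernel version of the marginal likelihood. Fix a bandwidth $h>0$ with $h\ge\sigma_0$. Draw $\phi\sim\mu$ and $(\mathbf g,g_0)\sim\mathcal N(0,I_{\tau+1})$, independently of the test data, and define

$$
K:=\exp\Big(-\frac{\|\mathbf y-X\beta-\sqrt{\sigma^2-\sigma_0^2}\,\mathbf g\|^2}{2h^2}\Big),\qquad Y_0:=\beta^\top x_0+\sigma g_0,\qquad Z_\theta:=\mathbb E_{\phi,\mathbf g,g_0}\big[Ke^{\mathrm i\theta Y_0}\big].
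$$

When $h=\sigma_0$, the quantity $\mathbb E_{\mathbf g}K$ is $(2\pi\sigma_0^2)^{\tau/2}$ times the likelihood of $\mathbf y$ under $\phi$, so $Z_0$ is the normalized marginal likelihood. When $\sigma_0=0$, $Z_0$ measures how often a random task would label $X$ approximately as $\mathbf y$.

**Theorem 2** (Regression). *Let $\Lambda:=\tau(1+\rho/h)\,e^{\tau\sigma_0^2/h^2}/\eta$ and $\alpha\le\Lambda^{-C}$. From $d^2\log(2d/\delta)\Lambda^C$ tasks, Algorithm 1 constructs randomized estimates $\widehat Z_\theta$ such that, with probability $1-\delta$,*

$$
\mathbb E\,|\widehat Z_\theta-Z_\theta|\le\eta\qquad\text{for all }\theta\in[0,1/\rho].
$$

*Here $X$ and $x_0$ are Gaussian, and $\mathbf y$ may depend on them arbitrarily. Training and each evaluation take time $\mathrm{poly}(d,\Lambda,\log(1/\delta))$.*

**Corollary 2.5** (Prediction in regression).

*(a) Let $\sigma_0>0$. With $\mathrm{poly}\big(d,(2\rho/\sigma_0)^\tau,1/\epsilon\big)$ tasks and time, one can construct a predictor from $\tau$ examples whose risk exceeds the Bayes risk by at most $16\epsilon^2\rho^2$.*

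*(b) Let $0<r\le\rho$ be given. Suppose that there are unknown vectors $w_1,\dots,w_k$ with $\min_j\|\beta-w_j\|^2+\sigma^2\le r^2$ almost surely. With $\mathrm{poly}(d,k,\rho/r)$ tasks and time, one can construct a predictor from $O(\log(2k\rho/r))$ examples with risk $O(r^2)$.*

**Remark 2.6** (Dependency on the batch size). For a separated $k$-mixture at a constant signal-to-noise ratio, $\tau=O(\log k)$ test examples suffice for prediction [1]. Part (a) then has polynomial cost with training batches of size one. Thus the logarithmic batch size that [1] conjectured to be necessary for parameter estimation is not needed for prediction. Part (b) allows the tasks to vary arbitrarily within each cluster, and remains polynomial when the noise is small.

### 2.2 Moment tensors without a rank assumption

Both theorems rest on one estimation result. Let $u$ be a random vector with $\|u\|\le1$, and let $T_j=\mathbb E[u^{\otimes j}]$. A *probe* of order $j$ and variance $V\geq 1$ is a random tensor $Y_j$, determined by one batch and auxiliary randomness, with two properties:

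- On clean batches, $\mathbb E Y_j=T_j$ and $\mathbb E\langle F,Y_j\rangle^2\le V\|F\|^2$ for every tensor $F$.
- For a tensor train $F$ of width $w$, the number $\langle F,Y_j\rangle$ is computable in time $\mathrm{poly}(d,j,w)$.

Below, $Y_{2j}$ is viewed as a $d^j\times d^j$ matrix. Each call to RobustMean (Fact A.1) uses fresh tasks and has Euclidean error at most $\lambda$.

> **Algorithm 2** (Compression)
>
> Set $\lambda\leftarrow\xi^2/(4J)$ and $B_0\leftarrow1$. For $j=1,\dots,J$:
> 1. $Q\leftarrow B_{j-1}\otimes I_d$.
> 2. $\widehat M\leftarrow$ the symmetric part of RobustMean$(Q^\top Y_{2j}Q)$.
> 3. $U_j\leftarrow$ the orthonormal eigenvectors of $\widehat M$ with eigenvalue at least $2\lambda$, and $B_j\leftarrow QU_j$.
> 4. $\widehat T_j\leftarrow B_j\cdot$ RobustMean$(B_j^\top Y_j)$.
>
> The matrix $B_j$ is stored through $U_1,\dots,U_j$. If $U_j$ is empty, then $\widehat T_j$ and all later estimates are zero.

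**Proposition 2.7** (Moments of an arbitrary distribution). *Suppose that probes of variance $V$ are available for all orders up to $2J$, and that $\alpha\le c\,\xi^4/(VJ^2)$. Algorithm 2 uses $d^2\log(2d/\delta)\,\mathrm{poly}(V,J,1/\xi)$ tasks and polynomial time. With probability $1-\delta$, it outputs tensor trains of width at most $4J/\xi^2$ with*

$$
\|\widehat T_j-T_j\|\le\xi\qquad\text{for all } j\le J .
$$

The proof is in §A. The next result, proved in §E, shows that the second label in Theorem 1 is necessary. It also shows that the number of tasks must grow with $N$ in Corollary 2.1, and exponentially with $\tau$ in Corollary 2.5(a).

**Proposition 2.8** (Information theoretic lower bounds).

*(a) Consider any learner that sees one example per classification task, for any number of tasks. For some prior on two noiseless classifiers, the Bayes risk at $\tau=1$ is zero and the learner's error is at least $\frac12-\frac1{2\sqrt d}$.*

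*(b) Let $k\le2^\tau/16$ in classification, or $k\le(3/2)^{\tau/2}/16$ in regression with $\|\beta\|=\sigma=1$. Let $d$ be sufficiently large. Every learner that sees the exact parameters of at most $k/2$ tasks has expected excess risk at least $1/8$ on some prior with $k$ atoms.*

**Comparisons with [4, 7].** Liu and Li [7] introduced the nested projection of moment tensors for mixtures, and Diakonikolas and Kane [4] made it a general method. Algorithm 2 has the same recursive form. Their analyses use rank $k$, and their costs grow at least exponentially with the order. Proposition 2.7 replaces the rank by the trace and is polynomial in the order. Cao, Qi and Wang [5] estimate high-order moments of finite regression mixtures with a bounded Gaussian weight, and our regression probes have a weight of a similar kind.

**Comparisons with a reduction to finite mixtures.** One could try to replace $\mu$ by $k$ random atoms. This perturbs the moments by as much as $k^{-1/2}$, which exceeds the weight $1/k$ of an atom. Guarantees that need the moments of an exact $k$-mixture to accuracy below $1/k$ therefore do not apply, for any $k$.

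## 3 Details of the algorithm and the analyses

### 3.1 Splitting

Given an input $x$ and an integer $L$, draw independent standard Gaussian vectors $g_1,\dots,g_L$ with average $\bar g$. Set $z_l:=x/\sqrt L+g_l-\bar g$. The $z_l$ are independent standard Gaussian vectors with $x=L^{-1/2}\sum_lz_l$. For $0\le j\le L$, define

$$
\Psi_j(x):=\binom Lj^{-1/2}\sum_{l_1<\dots<l_j}z_{l_1}\otimes\cdots\otimes z_{l_j},\qquad \kappa_j:=\prod_{i<j}\Big(1-\frac iL\Big)^{1/2}.
$$

Note that $1-j^2/(2L)\le\kappa_j^2\le1$. For a square-integrable function $f$, let $f_{(j)}$ be its symmetric Hermite coefficient tensors. They are normalized so that $\|f\|_2^2=\sum_j\|f_{(j)}\|^2$ and so that $e^{v^\top x-\|v\|^2/2}$ has coefficients $v^{\otimes j}/\sqrt{j!}$.

**Lemma 3.1** (Splitting). *The entries of $\Psi_0,\dots,\Psi_L$ are orthonormal, and $\mathbb E[f(x)\Psi_j(x)]=\kappa_jf_{(j)}$. Hence, for $L=A^3$, the orthogonal projection $\Pi_Af:=\sum_{j\le A}\kappa_j\langle f_{(j)},\Psi_j\rangle$ satisfies*

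$$
\|f-\Pi_Af\|_2^2\le\sum_{j>A}\|f_{(j)}\|^2+\frac{\|f\|_2^2}{2A}. \tag{2}
$$

**Lemma 3.2** (Probes). *In classification, $u=\beta/\rho_\phi$ has a probe of every order $j\ge1$ with variance $16j^{3/2}$. In regression, for every $R>0$, the vector*

$$
u_R:=\frac\beta R\,\exp\Big(\frac{1-\rho_\phi^2/R^2}2\Big)
$$

*has norm at most one and has a probe of every order $j\ge1$ with variance $6\sqrt j$.*

Both lemmas are proved in §B.

**Time complexity.** Let $F$ be a tensor train, and write $G_i(z):=\sum_az_aG_i[a]$. Let $\Gamma(i,a,l)$ be the sum of $G_{i+1}(z_{l_1})\cdots G_{i+a}(z_{l_a})$ over $l_1<\dots<l_a\le l$. Then

$$
\Gamma(i,a,l)=\Gamma(i,a,l-1)+\Gamma(i,a-1,l-1)\,G_{i+a}(z_l). \tag{3}
$$

A contraction $\langle F,\Psi_{a_1}(x_1)\otimes\cdots\otimes\Psi_{a_\tau}(x_\tau)\rangle$ is a normalized product of $\tau$ such matrices. It is therefore computable in polynomial time.

### 3.2 Extrapolation in classification

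Let $c_j$ be the normalized Hermite coefficients of the sign function. Put $b_0(y):=1/2$ and $b_a(y):=y\,c_a\kappa_a/2$ for $a\ge1$. Take $A:=\lceil(16\tau/\eta^2)^2\rceil$, and run Algorithm 2 with $J=\tau A$ and $\xi=\eta/2$. Set $\widehat T_0:=1$, split each test input with $L=A^3$, and define

$$
\widehat P_l(\mathbf y\mid X):=\sum_{a\in\{0,\dots,A\}^l}\ \Big(\prod_{i=1}^lb_{a_i}(y_i)\Big)\Big\langle\widehat T_{a_1+\dots+a_l},\ \Psi_{a_1}(x_1)\otimes\cdots\otimes\Psi_{a_l}(x_l)\Big\rangle. \tag{4}
$$

**Time complexity.** For each value of the total degree, the sum in (4) is evaluated by dynamic programming over the pairs $(i,\,a_1+\dots+a_i)$, using the matrices in (3).

### 3.3 Extrapolation and prediction in regression

Let $m_s(x):=\mathbb E[e^{\mathrm isy}\mid x]$, where the expectation includes the random task. A linear combination of examples from one task, with a unit vector of coefficients, is again an example from that task. The functions $m_s$ therefore determine the joint characteristic function of any number of labels.

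**Lemma 3.3** (Characteristic functions). *Let $S>0$, $\Lambda_0:=(1+S\rho)/\xi$ and $\alpha\le\Lambda_0^{-C}$. From $d^2\log(2d/\delta)\Lambda_0^C$ tasks, one can construct in polynomial time randomized functions $\widehat m_s$ such that, with probability $1-\delta$, $\|\widehat m_s-m_s\|_2\le\xi$ for all $s\in[0,S]$.*

For prediction we approximate the weighted average

$$
\bar y:=\mathbb E_{\phi,\mathbf g,g_0}[KY_0]/Z_0,
$$

which is the Bayes-optimal predictor when $h=\sigma_0$.

**Lemma 3.4** (Prediction). *Suppose that $\mathbb P[Z_0<1/N]\le\epsilon^3$ for a new task, and that the conclusion of Theorem 2 holds with $\eta=\epsilon^3/(8N)$. Then two evaluations of $\widehat Z$ give a prediction $\widehat y$ with $\|\widehat y-\bar y\|_2\le4\epsilon\rho$.*

Both lemmas are proved in §D.

## 4 Related work

**Mixtures of regressions and classifiers.** Fourier moments gave a subexponential algorithm for mixed linear regression [8], before the improvements in [3, 4, 5]. Positive combinations of ReLUs, which have a related moment structure, are now also learnable in polynomial time [9]. Chen, De and Vijayaraghavan [6] study mixtures of linear classifiers with one example per task. All of these works assume finitely many components.

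**Batches and shared representations.** Batches give guarantees for non-Gaussian inputs, and for a majority of corrupted tasks [10, 11]. The batch sizes in those works grow with the number of components or the inverse fraction of clean tasks. Another line of work assumes that the tasks share a low-dimensional representation [12, 13].

**Random coefficient models.** Nonparametric estimation of the prior from one example per task is classical in econometrics, for both linear [14] and binary [15] responses. The goal there is the density of $\beta$, and the rates deteriorate with the dimension. We estimate only the marginal likelihood, which is why polynomial bounds are possible.

**Techniques.** Sequential truncation is standard for tensor trains [16]. Keeping only the large eigenspaces at each site is also the idea behind improper agnostic learning of matrix product states [17]. The tensors $\Psi_j$ are discrete multiple Wiener–Itô integrals [18]. The last step of Theorem 2 uses random Fourier features [19].

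## 5 Conclusion

Under Gaussian inputs, light tasks can replace heavy ones without any mixture or subspace structure. Two labels per task give the marginal likelihood of any number of binary labels at polynomial cost. One label per task gives Bayes-optimal few-shot regression. The polynomials are large, and three limitations remain.

**Other input distributions.** Gaussianity is used both to split an input and to combine several inputs. We do not know a comparable result for, say, log-concave inputs with a constant batch size.

**Noisy tasks with many test examples.** With noisy labels, the number $N$ in (1) can grow exponentially in $\tau$ even for a simple prior. Corollary 2.5(b) gives a polynomial bound in regression, but loses a constant factor in the risk.

**Stronger corruption.** Our tolerance is independent of the dimension but only inverse polynomial in the other parameters. Assumption 2 also gives the adversary less power than in [1], where it may inspect the samples.

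# Appendix

## A Proof of Proposition 2.7

We use the following estimator.

**Fact A.1** (RobustMean [20]). *Consider a distribution on $\mathbb R^D$ with covariance at most $VI$, and let $\lambda^2\le V$. Suppose that samples are drawn independently from another distribution within total variation distance $c\lambda^2/V$ of it. From $O\big((V/\lambda^2)(D\log 2D+\log(1/\delta))\big)$ samples, a polynomial-time algorithm estimates the mean of the first distribution to Euclidean error $\lambda$, with probability $1-\delta$.*

**The estimates.** Condition on the first $j-1$ rounds. The matrix $Q$ is then fixed and has orthonormal columns. On clean batches, $Q^\top Y_{2j}Q$ has mean $Q^\top M_jQ$ and, viewed as a vector, covariance at most $VI$. After conditioning on $B_j$, the same covariance bound holds for $B_j^\top Y_j$.

Computing a probe cannot increase total variation distance. So Fact A.1 applies to each of the $2J$ calls, with failure probability $\delta/(2J)$. Assume that all calls succeed.

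**The width.** We have $\|\widehat M-Q^\top M_jQ\|_{\rm op}\le\lambda$. By Weyl's inequality, each eigenvalue of $\widehat M$ that is at least $2\lambda$ corresponds to an eigenvalue of $Q^\top M_jQ$ that is at least $\lambda$. The latter matrix is positive semidefinite with trace at most $\mathbb E\|u\|^{2j}\le1$. Hence $U_j$ has at most $1/\lambda$ columns.

Row $(a_1,\dots,a_j)$ of $B_j$ is the product of the corresponding slices of $U_1,\dots,U_j$. Thus $\widehat T_j$ and the columns of $B_j$ and $Q\otimes Q$ are tensor trains of width at most $1/\lambda$. Each call to RobustMean has dimension at most $(d/\lambda)^2$, and its inputs are computable in polynomial time. This gives the stated costs.

**The error.** Let $R_j:=I-B_jB_j^\top$ and $e_j:=\|R_jM_jR_j\|_{\rm op}$, so that $e_0=0$. Write $R_j=R'+R''$, where

$$
R':=R_{j-1}\otimes I_d,\qquad R'':=Q(I-U_jU_j^\top)Q^\top .
$$

For every orthogonal projection $R$, we have $\|RM_jR\|_{\rm op}=\|M_j^{1/2}RM_j^{1/2}\|_{\rm op}$. The triangle inequality therefore gives

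$$
e_j\le\|R'M_jR'\|_{\rm op}+\|R''M_jR''\|_{\rm op}.
$$

Since $uu^\top\preceq I_d$, we have $M_j\preceq M_{j-1}\otimes I_d$, and the first term is at most $e_{j-1}$. The second is at most $2\lambda+\lambda$ by the choice of $U_j$. Hence $e_j\le3j\lambda$.

By Jensen's inequality, $T_jT_j^\top\preceq M_j$, so $\|R_jT_j\|^2\le e_j$. Finally,

$$
\|\widehat T_j-T_j\|^2=\|\widehat T_j-B_jB_j^\top T_j\|^2+\|R_jT_j\|^2\le\lambda^2+3J\lambda\le\xi^2. \qquad\square
$$

## B Proofs of Lemmas 3.1 and 3.2

### B.1 Proof of Lemma 3.1

The monomials $z_{l_1,a_1}\cdots z_{l_j,a_j}$ with $l_1<\dots<l_j$ are orthonormal. Each entry of $\Psi_j$ is a normalized sum of $\binom Lj$ of them, and different entries use disjoint sets of monomials. This proves orthonormality.

For $f(x)=e^{v^\top x-\|v\|^2/2}$, weighting by $f$ shifts each $z_l$ by $v/\sqrt L$. Thus

$$
\mathbb E[f\Psi_j]=\binom Lj^{1/2}L^{-j/2}v^{\otimes j}=\kappa_j\frac{v^{\otimes j}}{\sqrt{j!}}=\kappa_jf_{(j)}.
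$$

These functions span a dense subspace of $L^2$, and both sides are continuous and linear in $f$. So the identity holds for all $f$, including complex-valued $f$.

By Pythagoras' theorem,

$$
\|f-\Pi_Af\|_2^2=\sum_{j>A}\|f_{(j)}\|^2+\sum_{j\le A}(1-\kappa_j^2)\|f_{(j)}\|^2,
$$

which gives (2). $\square$

### B.2 Proof of Lemma 3.2

Whenever a probe uses $\Psi_j$, we take $L=j^2$, so that $\kappa_j^2\ge1/2$. Contractions with tensor trains are computed by (3).

**Classification.** The Hermite coefficients of the sign function vanish in even degrees, and

$$
c_{2i+1}^2=\frac2\pi\binom{2i}i\frac{4^{-i}}{2i+1}.
$$

In particular, $\frac14j^{-3/2}\le c_j^2\le j^{-3/2}$ for odd $j$.

The label is the sign of the inner product of $(x,g)$ with the unit vector $(u,\sigma/\rho_\phi)$. Averaging over $g$ shows that $f_\phi(x):=\mathbb E[y\mid x,\phi]$ has coefficients

$$
(f_\phi)_{(j)}=c_j\,u^{\otimes j}. \tag{5}
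$$

For odd $j$, take $Y_j:=y_1\Psi_j(x_1)/(c_j\kappa_j)$. For even $j$, take $Y_j:=Y_{j-1}\otimes(y_2x_2/c_1)$. The two examples are independent given $\phi$, so Lemma 3.1 gives $\mathbb E[Y_j\mid\phi]=u^{\otimes j}$ in both cases.

Since $y_1^2=y_2^2=1$, orthonormality bounds $\mathbb E\langle F,Y_j\rangle^2/\|F\|^2$ by $8j^{3/2}$ for odd $j$. For even $j$ the bound is $8j^{3/2}/c_1^2\le16j^{3/2}$.

**Regression.** We have $\|u_R\|\le1$ because $\|\beta\|\le\rho_\phi$ and $ve^{(1-v^2)/2}\le1$ for $v\ge0$. The function $f_{\phi,s}(x):=\mathbb E[e^{\mathrm isy}\mid x,\phi]=e^{-s^2\sigma^2/2}e^{\mathrm is\beta^\top x}$ has coefficients

$$
(f_{\phi,s})_{(j)}=\mathrm i^j\,e^{-s^2\rho_\phi^2/2}\,\frac{(s\beta)^{\otimes j}}{\sqrt{j!}}. \tag{6}
$$

Let $\gamma_j:=(e^{-j}j^j/j!)^{1/2}$. Stirling's bound gives $1/(e\sqrt j)\le\gamma_j^2\le1$. Substituting in (6),

$$
(f_{\phi,s})_{(j)}=\mathrm i^j\gamma_j\,u_R^{\otimes j}\qquad\text{when } sR=\sqrt j. \tag{7}
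$$

Hence $Y_j:=\operatorname{Re}\big(\mathrm i^{-j}e^{\mathrm i\sqrt j\,y/R}\big)\Psi_j(x)/(\gamma_j\kappa_j)$ has mean $\mathbb E[u_R^{\otimes j}]$. The real part has absolute value at most one, so the variance is at most $(\gamma_j\kappa_j)^{-2}\le6\sqrt j$. $\square$

## C Proofs of Theorem 1 and Corollaries 2.1 and 2.3

### C.1 Proof of Theorem 1

Use the parameters of §3.2. By Lemma 3.2 and Proposition 2.7, the stated resources give $\|\widehat T_j-T_j\|\le\eta/2$ for all $j\le\tau A$, with probability $1-\delta$. Condition on this event.

For a function $H$ of labels and split inputs, write $\|H\|_*^2:=\mathbb E\sum_{\mathbf y}H^2$. This is a Hilbert norm, and it is multiplicative over independent examples.

**Truncation error.** Fix a task, and let $p_\phi:=(1+yf_\phi(x))/2$ be the likelihood of one label. Then $\|p_\phi\|_*\le1$. By (5), the function

$$
\widetilde p_\phi:=\frac{1+y\,\Pi_Af_\phi}2=\sum_{a\le A}b_a(y)\langle u^{\otimes a},\Psi_a(x)\rangle
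$$

is an orthogonal projection of $p_\phi$. Since $\sum_{j>A}c_j^2\le2/\sqrt A$, inequality (2) gives

$$
\|p_\phi-\widetilde p_\phi\|_*^2\le\frac2{\sqrt A}+\frac1{2A}\le\frac{\eta^2}{4\tau}.
$$

A tensor power of an orthogonal projection is again an orthogonal projection. Thus, for $l\le\tau$,

$$
\|p_\phi^{\otimes l}-\widetilde p_\phi^{\otimes l}\|_*^2=\|p_\phi\|_*^{2l}-\|\widetilde p_\phi\|_*^{2l}\le l\,\|p_\phi-\widetilde p_\phi\|_*^2\le\eta^2/4.
$$

Averaging over $\phi$ shows that $\widetilde P_l:=\mathbb E_\phi\,\widetilde p_\phi^{\otimes l}$ satisfies $\|P_l-\widetilde P_l\|_*\le\eta/2$.

**Estimation error.** The function $\widetilde P_l$ is exactly (4) with $T_j$ in place of $\widehat T_j$. The entries of the tensors $\Psi_{a_1}(x_1)\otimes\cdots\otimes\Psi_{a_l}(x_l)$, over all $a$, are orthonormal. Writing $|a|=a_1+\dots+a_l$, we obtain

$$
\|\widehat P_l-\widetilde P_l\|_*^2=\sum_{\mathbf y}\sum_a\Big(\prod_ib_{a_i}(y_i)^2\Big)\|\widehat T_{|a|}-T_{|a|}\|^2\le\frac{\eta^2}4\Big(\frac12+\frac12\sum_{j=1}^Ac_j^2\kappa_j^2\Big)^l\le\frac{\eta^2}4,
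$$

because $\sum_jc_j^2=1$. The triangle inequality completes the proof. $\square$

### C.2 Proof of Corollary 2.1

We first record how to estimate a ratio. Suppose that $b>0$ and that $q=a/b$ lies in a closed interval $\mathcal I\subseteq[-1,1]$. Given estimates $\widehat a,\widehat b$, let $\widehat q$ minimize $|\widehat a-q'\,\widehat b|$ over $q'\in\mathcal I$. Put $e:=|\widehat a-a|+|\widehat b-b|$. Then

$$
b\,|\widehat q-q|=|a-\widehat q\,b|\le|\widehat a-\widehat q\,\widehat b|+e\le|\widehat a-q\,\widehat b|+e\le2e. \tag{8}
$$

Apply Theorem 1 with $\tau+1$ inputs and $\eta=\epsilon/(4\tau\sqrt N)$. Put $\widehat P_0=P_0=1$ and $\Delta_l:=|\widehat P_l-P_l|$. Given the inputs, call a sequence of labels *likely* if its marginal likelihood is at least $1/N$. There are at most $N$ likely sequences of each length.

(a) Generate the labels one at a time. After a prefix $\mathbf y$ of length $l-1$, output $+1$ with probability $\widehat q$. Here $\widehat q$ is obtained from $\widehat a=\widehat P_l(\mathbf y,+1)$, $\widehat b=\widehat P_{l-1}(\mathbf y)$ and $\mathcal I=[0,1]$.

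Couple this process with the true labels step by step. By (8), the probability that they first disagree at step $l$, after a likely prefix, is at most

$$
2\,\mathbb E\sum_{\mathbf y\text{ likely}}\big(\Delta_l(\mathbf y,+1)+\Delta_{l-1}(\mathbf y)\big)\le4\sqrt N\eta .
$$

The last step is the Cauchy–Schwarz inequality. If some true prefix is unlikely, then so is the full true sequence, and this has probability at most $\epsilon$ by (1). The total is at most $4\tau\sqrt N\eta+\epsilon=2\epsilon$.

(b) Predict the label $y_0$ that maximizes $\widehat P_{\tau+1}(\mathbf y,y_0)$. If this differs from the Bayes-optimal prediction, then $\mathbf y$ contributes $|P_{\tau+1}(\mathbf y,+1)-P_{\tau+1}(\mathbf y,-1)|$ to the excess risk. In that case the contribution is at most

$$
\min\big\{P_\tau(\mathbf y),\ \Delta_{\tau+1}(\mathbf y,+1)+\Delta_{\tau+1}(\mathbf y,-1)\big\}.
$$

Use the first bound for unlikely sequences and the second for likely ones. The excess risk is at most $\epsilon+\sqrt{2N}\eta\le2\epsilon$. $\square$

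### C.3 Proof of Corollary 2.3

Take $\tau=\lceil C(d/\epsilon)\log(1/\epsilon)\rceil$. On a clean batch of this size, with probability $1-\epsilon$, every consistent linear classifier has error at most $\epsilon$ [21]. Under Gaussian inputs, its unit normal is then within distance $\pi\epsilon$ of $\beta$.

By Remark 2.2, condition (1) holds with $N=k/\epsilon$. The sampler draws a batch using Corollary 2.1(a), and returns a consistent unit vector found by linear programming. If there is none, it returns an arbitrary unit vector.

The synthetic batch can be coupled with a clean one so that they differ with probability at most $2\epsilon$. The expected distance from $\beta$ is then at most $\pi\epsilon+2\cdot3\epsilon\le10\epsilon$. $\square$

## D Proofs for regression

### D.1 Proof of Lemma 3.3

Fix $s\in(0,S]$, and let $A:=\lceil9(1+S^2\rho^2)/\xi^2\rceil$. By (6), $\|(f_{\phi,s})_{(j)}\|^2$ is at most the probability that a Poisson variable with mean $s^2\|\beta\|^2$ equals $j$. Markov's inequality and (2) give

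$$
\|f_{\phi,s}-\Pi_Af_{\phi,s}\|_2^2\le(S^2\rho^2+1)/A\le\xi^2/9.
$$

Since $m_s=\mathbb E_\phi f_{\phi,s}$, it follows that $\|m_s-\Pi_Am_s\|_2\le\xi/3$.

Next we estimate each coefficient $(m_s)_{(j)}$, for $0\le j\le A$, to error $\xi/(3\sqrt{A+1})$. For $j=0$ the coefficient is $\mathbb E\cos(sy)$, and Fact A.1 applies. For $j\ge1$, set $R=\sqrt j/s$. By (7), the coefficient is $\mathrm i^j\gamma_j\mathbb E[u_R^{\otimes j}]$. We estimate it by a separate run of Algorithm 2 on $u_R$, using the probes of Lemma 3.2.

Substituting these estimates into $\Pi_Am_s$ defines $\widehat m_s$. By orthonormality, $\|\widehat m_s-\Pi_Am_s\|_2\le\xi/3$.

Do this for every multiple of $\xi/(3\rho)$ in $(0,S]$, and put $\widehat m_0=1$. For any other $s$, round down to this grid. Rounding costs at most $\xi/3$, because

$$
\|m_s-m_{s'}\|_2\le\|e^{\mathrm isy}-e^{\mathrm is'y}\|_2\le|s-s'|\rho .
$$

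There are $\mathrm{poly}(\Lambda_0)$ runs in total, and a union bound completes the proof. $\square$

### D.2 Proof of Theorem 2

We use the tail bound

$$
\mathbb P[\chi^2_\tau>2\tau+3v]\le e^{-v}\qquad(v>0), \tag{9}
$$

which follows from [22, Lemma 1].

Let $\mathbf s\sim\mathcal N(0,h^{-2}I_\tau)$, and define

$$
s':=\sqrt{\|\mathbf s\|^2+\theta^2},\qquad x':=(X^\top\mathbf s+\theta x_0)/s'.
$$

Given $\mathbf s$, the vector $x'$ is standard Gaussian. Insert the identity $e^{-\|\mathbf v\|^2/(2h^2)}=\mathbb E_{\mathbf s}e^{\mathrm i\langle\mathbf s,\mathbf v\rangle}$ into the definition of $Z_\theta$, and average over $\mathbf g$, $g_0$ and $\phi$. This gives

$$
Z_\theta=\mathbb E_{\mathbf s}W(\mathbf s),\qquad W(\mathbf s):=e^{\sigma_0^2\|\mathbf s\|^2/2}\,e^{-\mathrm i\langle\mathbf s,\mathbf y\rangle}\,m_{s'}(x').
$$

We have $|W|\le1$, because $|m_{s'}|\le e^{-\sigma_0^2s'^2/2}$.

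Set $S_0^2:=(2\tau+3\log(3/\eta))/h^2$. Apply Lemma 3.3 with $S=S_0+1/\rho$ and $\xi=(\eta/3)e^{-\sigma_0^2S_0^2/2}$. Since $\sigma_0\le h$, we have $1/\xi\le(3/\eta)^{5/2}e^{\tau\sigma_0^2/h^2}$. Hence $\Lambda_0\le\Lambda^C$.

To compute $\widehat Z_\theta$, draw $\lceil9/\eta^2\rceil$ independent copies of $\mathbf s$. Average $\mathbf 1\{\|\mathbf s\|\le S_0\}W(\mathbf s)$ over them, with $\widehat m$ in place of $m$. There are three sources of expected error:

- The truncation costs at most $\eta/3$, by (9).
- The sampling of $\mathbf s$ costs at most $\eta/3$, since $|W|\le1$.
- The replacement of $m$ by $\widehat m$ costs at most $e^{\sigma_0^2S_0^2/2}\xi=\eta/3$.

The last bound holds however $\mathbf y$ depends on the inputs, because $\mathbf y$ enters only through a factor of modulus one. $\square$

### D.3 Proof of Lemma 3.4

Let $\theta:=\sqrt\epsilon/\rho$, and let $\mathbb E'$ denote expectation over $(\phi,\mathbf g,g_0)$ reweighted by $K/Z_0$. Then

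$$
\bar y=\mathbb E'Y_0,\qquad q:=\operatorname{Im}Z_\theta/Z_0=\mathbb E'\sin(\theta Y_0).
$$

The weights do not depend on $(x_0,g_0)$. Given $\phi$, the variable $Y_0$ is a centered Gaussian with variance at most $\rho^2$. The bound $|\sin v-v|\le|v|^3/6$ and Jensen's inequality give

$$
\|q/\theta-\bar y\|_2\le\sqrt{15}\,\theta^2\rho^3/6\le\epsilon\rho .
$$

Form $\widehat q$ as in (8), from $\operatorname{Im}\widehat Z_\theta$ and $\operatorname{Re}\widehat Z_0$, with $\mathcal I=[-1,1]$. We always have $|\widehat q-q|\le2$. Applying (8) on the event $Z_0\ge1/N$ gives

$$
\mathbb E(\widehat q-q)^2\le8N\eta+4\epsilon^3=5\epsilon^3.
$$

Thus $\widehat y:=\widehat q/\theta$ satisfies $\|\widehat y-\bar y\|_2\le(\sqrt5+1)\epsilon\rho\le4\epsilon\rho$. $\square$

### D.4 Proof of Corollary 2.5

(a) Take $h=\sigma_0$. Then $\bar y$ is the posterior mean of $y_0$, so the excess risk of $\widehat y$ is $\|\widehat y-\bar y\|_2^2$. By Lemma 3.4, it remains to bound $N$.

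Let $p(\mathbf y\mid X)$ be the conditional density of the labels, so that $Z_0=(2\pi\sigma_0^2)^{\tau/2}p(\mathbf y\mid X)$. Its average $p(\mathbf y)$ over $X$ is a mixture of the densities of $\mathcal N(0,\rho_\phi^2I_\tau)$. Therefore

$$
p(\mathbf y)\le(2\pi\sigma_0^2)^{-\tau/2}e^{-\|\mathbf y\|^2/(2\rho^2)}.
$$

By Jensen's inequality,

$$
\mathbb EZ_0^{-1/2}\le(2\pi\sigma_0^2)^{-\tau/4}\int\sqrt{p(\mathbf y)}\,d\mathbf y\le(\sqrt2\rho/\sigma_0)^\tau .
$$

Markov's inequality gives $\mathbb P[Z_0<1/N]\le\epsilon^3$ for $N=\epsilon^{-6}(\sqrt2\rho/\sigma_0)^{2\tau}$. With this $N$, the quantity $\Lambda$ in Theorem 2 is polynomial in $(2\rho/\sigma_0)^\tau$ and $1/\epsilon$.

(b) Take $\sigma_0=0$ and

$$
h=2r,\qquad\epsilon=\frac r{2\rho},\qquad\tau=\lceil\log(k/\epsilon^3)\rceil+10,\qquad N=e^{4\tau}.
$$

Let $(\beta_*,\sigma_*)$ be the test task, and put $D^2:=\|\beta-\beta_*\|^2+\sigma^2+\sigma_*^2$. Given the two tasks, the vector $\mathbf y-X\beta-\sigma\mathbf g$ has law $\mathcal N(0,D^2I_\tau)$.

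**A lower bound on $Z_0$.** Partition the tasks into $k$ cells according to the nearest $w_j$. The test task lies in a cell of prior mass at least $2e^{-\tau}$, except with probability $2ke^{-\tau}$.

For $\phi$ in the same cell we have $D\le h$, so (9) gives $\mathbb P[K<e^{-5\tau/2}]\le e^{-\tau}$. By Markov's inequality, except with probability $2e^{-\tau}$ over the test examples, at least half of the mass of $(\phi,\mathbf g)$ in that cell has $K\ge e^{-5\tau/2}$. In this case $Z_0\ge e^{-7\tau/2}\ge1/N$. Thus

$$
\mathbb P[Z_0<1/N]\le4ke^{-\tau}\le\epsilon^3 .
$$

Lemma 3.4 now gives $\|\widehat y-\bar y\|_2\le2r$, at cost $\mathrm{poly}(d,k,\rho/r)$.

**The risk of $\bar y$.** By Jensen's inequality,

$$
\mathbb E_{x_0}(\bar y-\beta_*^\top x_0)^2\le\mathbb E'\|\beta-\beta_*\|^2 .
$$

The right side is always at most $4\rho^2$. When $Z_0\ge1/N$, it is also at most

$$
e^{10}h^2+N\,\mathbb E_{\phi,\mathbf g}\big[KD^2\,\mathbf 1\{D^2>e^{10}h^2\}\big].
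$$

Given the two tasks, $\mathbb EK=(1+D^2/h^2)^{-\tau/2}$. So the last term has expectation at most $Nh^2e^{10(1-\tau/2)}=h^2e^{10-\tau}\le h^2$. Therefore

$$
\mathbb E(\bar y-\beta_*^\top x_0)^2\le(e^{10}+1)h^2+4\rho^2\epsilon^3=O(r^2).
$$

Since $\sigma_*\le r$, the risk of $\widehat y$ is $O(r^2)$. $\square$

## E Proof of Proposition 2.8

In each case we draw the prior at random. A lower bound on the average risk then holds for some fixed prior.

(a) Let $v$ be uniform on the unit sphere, and let the prior be uniform on the noiseless classifiers $\pm v$. A single label is a fair coin independent of $x$ and $v$, so the training data carry no information about $v$. A predictor that knows the prior identifies the task from one example and makes no error.

For the learner, the test vector is uniform on the sphere. If $\omega$ is the angle between $x_0$ and $x_1$, then

$$
|\mathbb E[y_0\mid x_0,x_1,y_1]|=|1-2\omega/\pi|\le|\cos\omega| .
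$$

Since $\mathbb E|\cos\omega|\le1/\sqrt d$, the learner's error is at least $\frac12-\frac1{2\sqrt d}$.

(b) Let the prior be uniform on $k$ independent uniform unit vectors. Below, $o(1)$ refers to $d\to\infty$ with $k$ and $\tau$ fixed. With probability at least $1/2$, the test task did not appear in training. Conditional on this event and on the training data, its vector is uniform on the sphere.

**Classification.** Take noiseless labels. For a uniform vector, the $\tau+1$ labels given the inputs are distributed as the signs of a Gaussian vector. Its correlation matrix is the normalized Gram matrix of the inputs, which tends to the identity in probability. The learner's error on an unseen task is therefore at least $1/2-o(1)$, and its overall error is at least $1/4-o(1)$.

A predictor that knows the prior can use any consistent component. It errs only if a second component agrees on all $\tau$ labels. This has probability at most $k2^{-\tau}+o(1)\le1/16+o(1)$.

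**Regression.** For a uniform vector, symmetry places the posterior mean of $\beta$ in the span of the $\tau$ inputs. Its expected squared norm is thus at most $\tau/d$. The learner's risk is at least $2-\tau/d$ on an unseen task and at least $1$ otherwise. Its overall risk is at least $3/2-o(1)$.

A predictor that knows the prior can use the component of maximum likelihood. By the Bhattacharyya bound, a component at distance $\Delta$ from the true one is preferred with probability at most $(1+\Delta^2/4)^{-\tau/2}$. All pairwise values of $\Delta^2$ tend to $2$ in probability. A wrong choice adds at most $4$ to the risk. Hence the Bayes risk is at most

$$
1+4k(2/3)^{\tau/2}+o(1)\le5/4+o(1).
$$

In both models the excess risk is at least $1/8$ for sufficiently large $d$. $\square$
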